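# Optimal Dimension-Free Communication for Federated PCA Embeddings via Multilevel Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions that analyze single-cell data together want to place their cells in a common latent space, and often have no use for the high-dimensional decoder. We determine the communication cost of this task for linear decoders. Suppose that $N$ clients hold the rows of a matrix, and each must output $k$-dimensional embeddings of its own rows, with joint reconstruction error within a factor $1+\epsilon$ of centralized PCA. We prove that
$$\widetilde\Theta\big(Nk^2/\epsilon+k^2/\epsilon^2\big)$$
bits are necessary and sufficient. The numbers of cells and features enter only through logarithms, and nothing is assumed about rank, eigengaps or similarity between clients. The protocol takes three rounds. It combines (i) a multilevel sketch that measures many cells coarsely and a few cells finely with (ii) a perturbation bound that requires high accuracy only on the leading eigenspace. The lower bound holds for any number of rounds, even on binary data.

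## 1 Introduction

A single-cell chromatin accessibility study measures hundreds of thousands of genomic regions per cell, and its cells are often spread over institutions that cannot pool them. Clustering and visualization use only a few latent coordinates per cell. These coordinates must, however, mean the same thing at every institution.

FL-Sailer (Zhang et al., 2026) learns such coordinates by sampling features and training a federated autoencoder on the sample. Each client first sends one score for each of the $d$ features. The guarantee then asks for about $r\log r/\epsilon^2$ features, where $r$ is the rank of the data, and noisy data have full rank. This leaves a basic question open: **how much must institutions communicate to agree on a good embedding?**

We answer it for arbitrary encoders, a linear decoder and squared loss. Our contributions are:

- **A dimension-free protocol.** Three rounds and $\widetilde O(Nk^2/\epsilon+k^2/\epsilon^2)$ bits suffice for every input (Theorem 5.1).
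- **A matching lower bound.** Every protocol needs $\Omega(Nk^2/\epsilon+k^2/\epsilon^2)$ bits (Theorem 5.2). The average cost per client therefore falls as the federation grows, from $k^2/\epsilon^2$ at $N=2$ to $k^2/\epsilon$ at $N\approx1/\epsilon$, and then stays there.
- **Interpretable encoders and cheaper loadings.** Within the same budget, the embedding can be computed from $\widetilde O(k/\epsilon)$ original features. If the clients do want the loadings, $\widetilde O(Nkd+k^2/\epsilon^2)$ bits suffice (Corollary 5.3).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 develops the protocol, and Section 5 gives the main results. Complete proofs are in the appendices.

## 2 Related Work

### 2.1 Distributed PCA: Returning the Loadings

The standard distributed PCA problem asks for a subspace of $\mathbb R^d$ (Kannan et al., 2014; Liang et al., 2014). Boutsidis et al. (2016) solve it with $O(Nkd)+N\,\mathrm{poly}(k/\epsilon)$ words and show that the first term is necessary. Federated computation of the sample embeddings has been studied in genetics (Hartebrodt et al., 2021).

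If only embeddings are needed, the features can first be sketched to dimension $O(k/\epsilon^2)$ (Cohen et al., 2015). The best dimension-free bounds we can assemble from published results appear below, with logarithms omitted.

| Method | Communication |
|---|---|
| Feature sketch, then Liang et al. (2014) | $Nk^2/\epsilon^3$ |
| Feature sketch, then Krylov iteration (Bakshi et al., 2022) | $Nk^2/\epsilon^{7/3}$ |
| Feature sketch and row sample (Cohen et al., 2015), then regression | $Nk^2/\epsilon+k^2/\epsilon^4$ |
| **This work, upper and lower bound** | $Nk^2/\epsilon+k^2/\epsilon^2$ |

### 2.2 Information Limits: Estimating Correlations

Hadar et al. (2019) bound what an interactive protocol can learn about a scalar correlation, and our lower bound uses their inequality. Rahmani et al. (2024) and Tan and Han (2026) study covariance estimation between two agents. The case $N=2$ of our lower bound is close in spirit to these results. In our problem, however, no party has to output a covariance, and the outputs matter only up to a common invertible map.

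### 2.3 Methodological Sources

The estimator in Section 4.2 is a multilevel Monte Carlo estimator (Heinrich, 2001; Giles, 2008). We also use ridge leverage scores (Cohen et al., 2017), sketched regression (Sarlós, 2006), quantization with exactly Gaussian error (Hegazy and Li, 2022), and an identity for the excess risk of PCA (Reiss and Wahl, 2020). The new step is to apply the multilevel estimator on both sides of the matrix, and to show that its errors are small in the directions that matter for PCA.

## 3 Overview and Problem Setup

### 3.1 Problem Formulation and Notation

Client $i\in[N]$ holds $A_i\in[-1,1]^{n_i\times d}$, and $A=[A_1;\dots;A_N]$ has $n$ rows. The sizes are public, and $1\le k<\min(n,d)$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. All projections are orthogonal. The letters $c,C$ denote positive absolute constants.

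### 3.2 Centralized task and objective

The error of an embedding $Z\in\mathbb R^{n\times k}$ under its best linear decoder is $\|A-ZZ^\dagger A\|_F^2$. Its minimum is $\tau(A)=\sum_{i>k}\sigma_i(A)^2$.

For a symmetric matrix $H$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a rank-$k$ projection $P$, define
$$\operatorname{exc}_H(P)=\sum_{i\le k}\lambda_i-\operatorname{tr}(HP).$$

### 3.3 Federated task and assumptions

Each client has a private link to a server, on which the two alternate nonempty self-delimiting messages. All parties share randomness and may compute locally with real numbers. The cost is the worst-case total number of bits on all links.

**Problem 3.1 (Federated Embedding).** Given $\epsilon,\xi\in(0,1]$, each client must output $Z_i\in\mathbb R^{n_i\times k}$ so that, with probability at least $2/3$, the stacked matrix $Z$ satisfies
$$\|A-ZZ^\dagger A\|_F^2\le(1+\epsilon)\tau(A)+\xi .$$

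The tolerance $\xi$ accounts for finite precision. The notation $\widetilde O$ hides powers of $\log(ndN/(\epsilon\xi))$. We make no formal privacy claim.

## 4 Multilevel Sketching: Theoretical Foundations

**Overview.** A standard two-sided sketch measures $k/\epsilon^2$ rows in $k/\epsilon^2$ random directions. At level $j$ we instead measure about $k/(2^j\epsilon^2)$ rows in $2^jk$ directions, and we do the same with rows and directions exchanged. Each level costs about $k^2/\epsilon^2$. Section 4.1 constructs the measurements, Section 4.2 bounds the estimation error, and Section 4.3 shows that this accuracy is enough.

The protocol has a parameter $\eta=2^{-J}$. Put $\mu_j=2^{-j}$ for $0\le j\le J$, and $\Lambda=\log(100ndN/(\eta\xi))$. We write $f\lesssim g$ for $f\le\Lambda^Cg$. "With high probability" means outside an event of probability $e^{-C\Lambda}$, with $C$ as large as needed.

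### 4.1 Sampling and Measuring Rows

Pad the data to $\bar A=[A,\ \nu I_n]$, where $\nu^2=\xi/(2n)$. The rows of $\bar A$ are linearly independent, and
$$\nu^2\le\tau(\bar A)\le\tau(A)+\xi/2.$$
It therefore suffices to achieve error $(1+\epsilon)\tau(\bar A)$ on $\bar A$.

**Lemma 4.1 (Exact Transmission).** *Let $\sigma>0$. A party holding $y\in\mathbb R$ can send a message of expected length $O(\log(2+|y|/\sigma))$ from which sender and receiver both obtain $y+\sigma g$, where $g$ is a fresh standard Gaussian.*

A *probe* is a number $\langle a,\omega\rangle$, where $a$ is a row of $\bar A$ and $\omega\in\mathbb R^{d+n}$ is standard Gaussian. We make the first $d$ coordinates of $\omega$ public and let the noise in Lemma 4.1 define its padded coordinates. A repeated probe reuses its value. The server thus receives each probe exactly, at expected cost $O(\Lambda)$ bits.

For the analysis, rescale so that $\tau(\bar A)=k$, and let $H=\bar A^\top\bar A$. The protocol does not need to know this scale.

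Given a distribution $p$ on rows, draw one sequence of samples from it. Let $K=C(k+\Lambda)$. The *pilot* $R_j$ consists of $k$ fixed rows and the first $\lceil C\Lambda K\rceil2^j$ samples, with duplicates removed. Let $r_j$ be its size before that removal, so that $k2^j\le r_j\lesssim k2^j$. Let $P_j$ project onto the row space of $R_j$.

**Lemma 4.2 (Federated Row Sampling).** *With $\widetilde O(Nk^2)$ bits the parties can set up a distribution $p$ from which each sample costs $O(\Lambda)$ bits. For $a\sim p$, the vector $x=a/\sqrt{p_a}$ has $\mathbb Exx^\top=H$. With high probability, the following hold for all values of $x$, all $\mu\in(0,1]$ and all $j$:*
$$x^\top(H+\mu I)^{-1}x\le K/\mu,\tag{1}$$
$$\|(I-P_j)H^{1/2}\|^2\le\mu_j,\qquad |(I-P_j)x|^2\le2K,\qquad\|(I-P_j)H^{1/2}\|_F^2\le2K.\tag{2}$$

Let $\Omega_j$ be a fresh standard Gaussian matrix with $16r_j$ columns. Define linear maps
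$$D_jy=\operatorname*{arg\,min}_{v\in\operatorname{range}P_j}|\Omega_j^\top(y-v)|,\qquad F_j=I-D_j .$$
From $R_j\Omega_j$ and $\Omega_j^\top y$, the server can express $D_jy$ as a combination of pilot rows, without knowing those rows.

**Lemma 4.3 (Sketched Projection).** *Fix a matrix $M$ with at most $n+d$ columns and a projection $W$ of rank $m$, both independent of $\Omega_j$. Put $M_\perp=(I-P_j)M$. With high probability, $\|F_jM\|_F\lesssim\|M_\perp\|_F$ and*
$$\|WF_jM\|\lesssim\|WM_\perp\|+r_j^{-1/2}\Big(\|M_\perp\|_F+\sqrt{\min(m,r_j)}\,\|M_\perp\|\Big).$$

### 4.2 Multilevel Covariance Estimation

Let $x_0,\dots,x_J$ be random vectors that approximate a random vector $x$, and put $x_{-1}=0$. The *multilevel estimator* is
$$\widehat H=\sum_{j=0}^J\operatorname{avg}_{t_j}\big(x_jx_j^\top-x_{j-1}x_{j-1}^\top\big),\qquad t_j=k\mu_j/\eta^2,\tag{3}$$
where $\operatorname{avg}_t$ averages $t$ independent copies. Its mean is $\mathbb Ex_Jx_J^\top$.

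In the next two lemmas, $H$ is any positive semidefinite matrix of order at most $n+d$. For $\lambda>0$, let $W$ project onto its eigenvectors with eigenvalue at least $\lambda/2$, and set
$$\Sigma=H+\lambda I,\qquad\|E\|_\lambda=\|\Sigma^{-1/2}E\Sigma^{-1/2}\|.$$

**Lemma 4.4 (Multilevel Accuracy).** *Let $\mathbb Exx^\top=H$, $\lambda\in[\eta,1]$ and $e_j=x-x_j$. Suppose that $\|\mathbb Ee_je_j^\top\|\lesssim\mu_j$ and*
$$|\Sigma^{-1/2}x|^2\lesssim k/\lambda,\qquad|e_j|^2\lesssim k,\qquad|We_j|^2\lesssim k\mu_j/\lambda.\tag{4}$$
*Here (4) must hold surely, or in expectation if the vectors are jointly centered Gaussian. Then $E=\widehat H-\mathbb E\widehat H$ satisfies*
$$\mathbb E\|E\|_\lambda\lesssim\sqrt{\eta/\lambda},\qquad\mathbb E\|WEW\|_\lambda\lesssim\eta/\lambda .$$

### 4.3 A Two-Scale Perturbation Bound

The first bound in Lemma 4.4 is too weak on its own. The eigenvalues outside $W$, however, are well below the $k$-th one, so errors that involve them act only at second order.

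**Lemma 4.5 (Two-Scale Perturbation).** *Suppose that $\sum_{i=k+1}^{2k}\lambda_i(H)\le3k$ and $0<\beta\le1/16$. Set $\lambda=\max\{16\beta,\min\{\lambda_{k+1}(H),1\}\}$. Let $E$ be symmetric with*
$$\|E\|_\lambda\le\sqrt{\beta/\lambda},\qquad\|WEW\|_\lambda\le\beta/\lambda .\tag{5}$$
*Then every rank-$k$ projection $P$ satisfies $\operatorname{exc}_H(P)\le2\operatorname{exc}_{H+E}(P)+136\beta k$.*

### 4.4 Algorithm Overview

**Algorithm 1.** Write $R=R_J$.

**Phase 1: Row sampling.** Set up $p$ and draw the pilots.

**Phase 2: Many rows, few directions.**

1. Probe $R\Omega_j$ for every $j$.
2. Form (3) from fresh row samples, with $x=a/\sqrt{p_a}$ and $x_j=D_jx$. The server obtains a symmetric matrix $L$ with $\widehat H=R^\top LR$.
3. Put $\Theta=(R\Omega_J)(R\Omega_J)^\top/(16r_J)$. Take the least $\alpha\ge0$ with $L+\alpha\Theta^{-1}\succeq0$, and define $B=(L+\alpha\Theta^{-1})^{1/2}R$ implicitly.

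**Phase 3: Few rows, many directions.**

4. Draw fresh $\Omega_j'$, with maps $D_j'$ and $F_j'$, and probe $R\Omega_j'$.
5. Form (3) with $x=B\omega$ and $x_j=BD_j'^\top\omega$, for standard Gaussian $\omega$. The server can compute $x_j$ and $x_{j-1}$ from the probes $R_j\omega$. Let $Q$ project onto the top $k$ eigenvectors of the estimate.
6. Choose $V=YR$ with $k$ rows, whose row space contains that of $QB$, normalized so that $Y\Theta Y^\top=I$.

**Phase 4: Shared encoder.**

7. Put $V'=[V,\ \nu'I_k]$ for a small $\nu'$, and extend $\bar A$ by $k$ zero columns. Draw a Gaussian $\Omega''$ with $k+1+\lceil400k/\epsilon\rceil$ columns. Probe $R\Omega''$, and broadcast $V'\Omega''$ using Lemma 4.1.
8. Client $i$ outputs $Z_i=\bar A_i\Omega''(V'\Omega'')^\dagger$, drawing locally any padded coordinates of $\Omega''$ that are not yet defined.

## 5 The Communication Complexity of Federated Embedding

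**Overview.** We state the guarantee for Algorithm 1, show that it is optimal up to logarithms, and give two consequences.

### 5.1 Upper and Lower Bounds

**Theorem 5.1 (Upper Bound, Main Result).** *Problem 3.1 can be solved with $\widetilde O(Nk^2/\epsilon+k^2/\epsilon^2)$ bits, three round trips and polynomially many local operations.*

*Proof Sketch.* **Part A: Reduction to the pilot.** Lemmas 4.3–4.5 show that a nearly optimal right subspace for $B$ is nearly optimal for $\bar A$.

**Part B: Solving the reduced problem.** The same lemmas, applied to $BB^\top$, show that $Q$ is a nearly optimal left subspace for $B$. Hence $V$ spans a nearly optimal right subspace, and sketched regression onto it gives the embedding. The full proof is in Appendix C. ∎

**Theorem 5.2 (Lower Bound).** *There are constants $c,C>0$ with the following property. Let $N\ge2$, $k\ge1$, $\epsilon\le c$ and*
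$$d\ge C\Big(\frac k\epsilon+\frac k{N\epsilon^2}\Big)\log(2Nk).$$
*Every protocol for Problem 3.1, with any number of rounds, uses at least $c(Nk^2/\epsilon+k^2/\epsilon^2)$ bits. This holds for inputs with entries $\pm1$ and $k$ rows per client. For $k\ge C$ it also holds for inputs with entries in $\{0,1\}$ and $2k-2$ rows per client.*

*Proof Sketch.* Every client sees a weak common signal through its own random rotation. A good embedding reveals $\Omega(k^2)$ bits about a typical client's rotation relative to the others. Each bit on that client's link carries only $O(\min\{N\epsilon^2,\epsilon\})$ bits about the rotation. The full proof is in Appendix D. ∎

### 5.2 Consequences

**Corollary 5.3.** *Each of the following can be achieved with probability at least $2/3$.*

1. **Loadings.** *With $\widetilde O(Nkd+k^2/\epsilon^2)$ bits, all clients learn $V_0\in\mathbb R^{k\times d}$ with $\|A-AV_0^\dagger V_0\|_F^2\le(1+\epsilon)\tau(A)+\xi$.*
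2. **Feature selection.** *With $\widetilde O(Nk^2/\epsilon+k^2/\epsilon^2)$ bits, the clients solve Problem 3.1 by a common rule that reads only $\widetilde O(k/\epsilon)$ columns of $A$.*

## 6 Conclusion

Agreeing on a near-optimal $k$-dimensional embedding costs $\widetilde\Theta(Nk^2/\epsilon+k^2/\epsilon^2)$ bits, however many features there are and however much the institutions differ. We have not optimized the logarithmic factors or tested the protocol. The corresponding question for nonlinear decoders and Bernoulli likelihoods remains open.

## A Published Results Used in the Proofs

**(T1) Gaussian matrices** (Davidson and Szarek, 2001; Halko et al., 2011). Let $G$ be standard Gaussian. Outside probability $e^{-u^2/2}$,
$$\|XGY\|\le\|X\|\|Y\|_F+\|X\|_F\|Y\|+u\|X\|\|Y\|.$$
If $G$ is $s\times r$ with $s\ge r+2$, its singular values lie within $\sqrt r+u$ of $\sqrt s$ outside probability $2e^{-u^2/2}$, and $\mathbb E\|G^\dagger\|_F^2=r/(s-r-1)$.

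**(T2) Matrix Chernoff** (Tropp, 2012). Take $t$ i.i.d. positive semidefinite matrices of order $m$, with mean $I$ and norm at most $b$. Their average is $\succeq I/2$ outside probability $me^{-t/(8b)}$.

**(T3) Expected norm** (Tropp, 2016). Let $S_i$ be independent centered matrices of order $m$, and let $v=\max\{\|\sum\mathbb ES_iS_i^\top\|,\|\sum\mathbb ES_i^\top S_i\|\}$. Then
$$\mathbb E\Big\|\sum S_i\Big\|\le C\sqrt{v\log2m}+C\log(2m)\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

**(T4) Interactive data processing** (Hadar et al., 2019). Alice holds $X$ and Bob holds $Y$, whose coordinates are i.i.d. pairs of standard Gaussians with correlation $\varrho$. Consider any interactive protocol of at most $b$ bits, and let $\mathbb P_\varrho$ be the joint law of $Y$ and the transcript. Then $\mathrm{KL}(\mathbb P_\varrho\,\|\,\mathbb P_0)\le\varrho^2b$.

**(T5) Entropy of the Grassmannian** (Szarek, 1982). Let $1\le h\le q/2$ and $0<u\le1$. The covering number of the rank-$h$ projections on $\mathbb R^q$, at Frobenius radius $u\sqrt h$, lies between $(c/u)^{h(q-h)}$ and $(C/u)^{h(q-h)}$. By homogeneity, a ball of that radius has uniform measure at most $(Cu)^{h(q-h)}$.

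## B Theoretical Guarantees of Multilevel Sketching

### B.1 Proof of Lemma 4.1

The parties share $w=2\sigma\chi_3$ and an independent uniform $u\in[-\frac12,\frac12]$. The sender transmits the integer $z$ nearest to $y/w+u$, and both form $w(z-u)$.

Given $y$ and $w$, the error is uniform on $[-w/2,w/2]$. The product of $\chi_3$ with an independent uniform variable on $[-1,1]$ is standard Gaussian, since it has the law of one coordinate of a Gaussian vector in $\mathbb R^3$. The length bound follows from $|z|\le|y|/w+1$ and $\mathbb E|\log\chi_3|<\infty$. ∎

### B.2 Proof of Lemma 4.2

**Step 1: The scores.** Take a public $\Omega$ with $r=C(k+\Lambda)$ columns and $\mathcal N(0,1/r)$ entries. Before rescaling, each client sends $(\bar A_i\Omega)^\top(\bar A_i\Omega)$, rounded symmetrically to accuracy $\nu^2/(4kNr)$. The server adds these matrices and $\nu^2I/(2k)$, and broadcasts the sum $\Gamma$. Since $\tau(\bar A)\ge\nu^2$, in the rescaled units
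$$\Omega^\top H\Omega\prec\Gamma\preceq\Omega^\top H\Omega+I.$$
The scores $s_a=a^\top\Omega\Gamma^{-1}\Omega^\top a$ therefore sum to at most $r$. Round them up to multiples of $1/n$, and let $p$ be proportional to the result.

Each client reports its total score. To sample, the server picks a client, which picks a row and reports its index and score.

**Step 2: Proof of (1).** Write $H=H_1+H_2$, where $H_1$ carries the top $2k$ eigenvalues. Then $\|H_2\|\le1$ and $\operatorname{tr}H_2\le k$. By (T1), two things hold with high probability:

- $\Gamma\preceq\Omega^\top H_1\Omega+CI$;
- $|\Omega^\top v|\ge|v|/2$ on each of the $n$ subspaces $\operatorname{span}(a,\operatorname{range}H_1)$.

Use the identity $y^\top(MM^\top+CI)^{-1}y=\min_z\{|z|^2+|y-Mz|^2/C\}$ twice to get
$$s_a\ge\min_z\Big\{|z|^2+\frac{|\Omega^\top(a-H_1^{1/2}z)|^2}C\Big\}\ge c\,a^\top(H_1+I)^{-1}a\ge c\,a^\top(H+I)^{-1}a.$$
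Since $p_a\ge s_a/(r+1)$, this proves (1) for $\mu=1$. The other cases follow from $H+\mu I\succeq\mu(H+I)$.

**Step 3: Proof of (2).** Apply (T2) to the matrices $xx^\top+\mu_jI$ of the pilot samples, conjugated by $(H+\mu_jI)^{-1/2}$. Their norms are at most $K/\mu_j+1$. With high probability, every $y$ orthogonal to the pilot thus satisfies
$$y^\top(H+\mu_jI)y\le2\mu_j|y|^2.$$
This gives the first bound. For such $y$, Cauchy–Schwarz and (1) give $\langle x,y\rangle^2\le2K|y|^2$, which is the second bound. The third is the expectation of the second. ∎

### B.3 Proof of Lemma 4.3

Let $U$ be an orthonormal basis of $\operatorname{range}P_j$. Then
$$F_jM=M_\perp-U(\Omega_j^\top U)^\dagger\,\Omega_j^\top M_\perp,\tag{6}$$
and $\Omega_j^\top U$ is independent of $\Omega_j^\top M_\perp$. By (T1), with high probability the singular values of $\Omega_j^\top U$ lie in $[\sqrt{r_j},7\sqrt{r_j}]$.

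The matrix $WU(\Omega_j^\top U)^\dagger$ then has norm at most $r_j^{-1/2}$ and rank at most $\min(m,r_j)$. Condition on it and apply (T1) to obtain the spectral bound. The Frobenius bound follows by applying the spectral bound to each column, with $W=I$. ∎

### B.4 Proof of Lemma 4.4

Say that a random vector $u$ has *type* $(a,b)$ if $|u|^2\lesssim a$ in the sense of (4) and $\|\mathbb Euu^\top\|\lesssim b$. If $u$ and $v$ have types $(a,b)$ and $(a',b')$, then (T3) gives
$$\mathbb E\|\operatorname{avg}_{t_j}uv^\top-\mathbb Euv^\top\|\lesssim\sqrt{\frac{ab'+a'b}{t_j}}+\frac{\sqrt{aa'}}{t_j}.\tag{7}$$
For bounded vectors this is immediate. For Gaussian vectors, use $\mathbb E|v|^2uu^\top\preceq3\,\mathbb E|v|^2\,\mathbb Euu^\top$. The maximum in (T3) then costs only a power of $\log 2t_j$.

Fix a level $j$. Put $m=k/\lambda$, $\rho=\mu_j/\lambda$ and $\theta^2=\eta/\lambda$, so that $t_j=m\rho/\theta^4$ and $\rho\ge\theta^2$. For every level $l$,
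$$x_lx_l^\top=xx^\top-e_lx^\top-xe_l^\top+e_le_l^\top.$$
Level $j$ is therefore a signed sum of at most six such products, with $l\in\{j-1,j\}$. The product $xx^\top$ survives only at level $0$.

After multiplication by $\Sigma^{-1/2}$, the types are:

| Vector | Type |
|---|---|
| $x$ and $Wx$ | $(m,1)$ |
| $e_l$ | $(m,\rho)$ |
| $We_l$ | $(m\min(1,\rho),\rho)$ |

The last term of (7) is always at most $m/t_j=\theta^4/\rho\le\theta^2$. Up to constants, the first term is at most:

- $\theta^2/\sqrt\rho\le\theta^2$ for $xx^\top$, because $\rho\ge1$ at level $0$;
- $\theta^2$ for $e_le_l^\top$;
- $\theta^2\sqrt{1+1/\rho}\le2\theta$ for $xe_l^\top$;
- $\theta^2$ for $(Wx)(We_l)^\top$.

Summing over the $J+1\lesssim1$ levels proves both claims. ∎

### B.5 Proof of Lemma 4.5

Let $P^*$ project onto $k$ top eigenvectors of $H$. Put
$$X=P^*-P,\qquad\widetilde X=\Sigma^{1/2}X\Sigma^{1/2},\qquad\Delta=\operatorname{exc}_H(P),\qquad\theta=\sqrt{\beta/\lambda}\le\tfrac14.$$
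We have $\operatorname{exc}_{H+E}(P)\ge\Delta+\operatorname{tr}(EX)$, so it suffices to prove
$$|\operatorname{tr}(EX)|\le\Delta/2+68\beta k.\tag{8}$$

**Step 1: A bound on all of $\widetilde X$.** Let $\Pi$ project onto the sum of the ranges of $P$ and $P^*$. Then $X=(\Pi-P)-(\Pi-P^*)$ is a difference of projections. The second has rank at most $k$ and is orthogonal to $P^*$, so
$$\operatorname{tr}\Sigma(\Pi-P^*)\le\min\{k\lambda_{k+1},3k\}+k\lambda\le4k\lambda.$$
Also $\operatorname{tr}(\Sigma X)=\Delta$. Hence $\|\widetilde X\|_*\le\Delta+8k\lambda$.

If $\lambda=16\beta$, then $|\operatorname{tr}(EX)|\le\theta\|\widetilde X\|_*\le\Delta/4+32\beta k$, and (8) holds.

**Step 2: A bound outside $W$.** Otherwise $\lambda\le\gamma:=\lambda_{k+1}$. In the eigenbasis of $H$, the entry $(X^2)_{ii}$ equals $1-P_{ii}$ for $i\le k$ and $P_{ii}$ for $i>k$. Therefore
$$\Delta=\operatorname{tr}\big((H-\gamma I)X\big)=\operatorname{tr}\big(|H-\gamma I|\,X^2\big),$$
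where $|\cdot|$ is the matrix absolute value.

Let $W^\perp=I-W$. Since $|H-\gamma I|\succeq\frac\gamma2W^\perp$, we get $\|W^\perp X\|_F^2\le2\Delta/\gamma$. Since $\Sigma\preceq|H-\gamma I|+2\gamma I$, we then get $\|W^\perp X\Sigma^{1/2}\|_F^2\le5\Delta$. Finally, $\|W^\perp\Sigma\|\le3\lambda/2$ and $\operatorname{rank}X\le2k$, so
$$\|W^\perp\widetilde X\|_*\le\sqrt{15k\lambda\Delta}.$$

**Step 3: Combining the bounds.** Write $\widetilde X=W\widetilde XW+W^\perp\widetilde X+W\widetilde XW^\perp$. By (5),
$$|\operatorname{tr}(EX)|\le\theta^2(\Delta+8k\lambda)+2\theta\sqrt{15k\lambda\Delta}\le\frac\Delta{16}+8\beta k+\frac\Delta4+60\beta k.$$
This proves (8). ∎

## C End-to-End Analysis of the Protocol

### C.1 Proof of Theorem 5.1

Take $\eta$ to be the largest power of two with $\Lambda^{C}\eta\le\epsilon$ and $\eta\le1$, where $C$ is sufficiently large compared with the exponents below. Then $1/\eta=\widetilde O(1/\epsilon)$. Condition on (1) and (2).

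**Step 1: Accuracy of Phase 2.** Fix $\lambda\in[\eta,1]$. By (1) and (2),
$$\operatorname{rank}W\le3\operatorname{tr}(H\Sigma^{-1})\lesssim k/\lambda,\qquad\|W(I-P_j)\|^2\le2\mu_j/\lambda.$$
Apply Lemma 4.3 with the projections $I$ and $W$, using $r_j\ge k/\mu_j$. With high probability, for all $j$ and all $n$ values of $x$,
$$\|F_jH^{1/2}\|^2\lesssim\mu_j,\qquad|F_jx|^2\lesssim k,\qquad|WF_jx|^2\lesssim k\mu_j/\lambda.$$
Together with (1), these are the hypotheses of Lemma 4.4, conditionally on the $\Omega_j$.

It remains to bound the bias,
$$\mathbb E\widehat H-H=-F_JH-HF_J^\top+F_JHF_J^\top.$$
In the norm $\|\cdot\|_\lambda$, the first two terms are $\lesssim\sqrt{\eta/\lambda}$ and the third is $\lesssim\eta/\lambda$.

Now take $M=H\Sigma^{-1/2}W$. Its rank is $\lesssim k/\lambda$, and $\|(I-P_J)M\|\le\sqrt\eta$. Lemma 4.3 gives $\|WF_JM\|\lesssim\eta/\sqrt\lambda$, and hence $\|WF_JHW\|_\lambda\lesssim\eta/\lambda$.

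All these bounds are uniform in $\lambda$. By Markov's inequality there is $\beta=\Lambda^{C_1}\eta$ such that, for each fixed $\lambda\in[\eta,1]$, the matrix $E=\widehat H-H$ satisfies (5) with probability $0.99$. We use this twice. The value of $\lambda$ in Lemma 4.5 gives, for every rank-$k$ projection $P$,
$$\operatorname{exc}_H(P)\le2\operatorname{exc}_{\widehat H}(P)+136\beta k.\tag{9}$$
The value $\lambda=16\beta$ gives
$$-4\beta I\preceq\widehat H\preceq2H+4\beta I.\tag{10}$$

**Step 2: The matrix $B$.** The singular value bounds in Appendix B.3 give $RR^\top/16\preceq\Theta\preceq4RR^\top$. Thus
$$P_J/4\preceq R^\top\Theta^{-1}R\preceq16P_J.$$
The matrix $\widehat H$ is supported on $\operatorname{range}P_J$, and $R$ has independent rows. So (10) implies $\alpha\le16\beta$, and
$$\|B^\top B-\widehat H\|\le256\beta,\qquad B^\top B\preceq2H+260\beta I,\qquad\operatorname{rank}B\le r_J\lesssim k/\eta.\tag{11}$$

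**Step 3: Accuracy of Phase 3.** Condition on $B$ and let $G=BB^\top$. In this step $\Sigma$ and $W$ are defined from $G$, and $\lambda\in[\eta,1]$. By (11),
$$\sum_{i=k+1}^{2k}\lambda_i(G)\le3k,\qquad\sum_{i>k}\lambda_i(G)\lesssim k.$$
Hence both $\mathbb E|\Sigma^{-1/2}x|^2=\operatorname{tr}(G\Sigma^{-1})$ and $\operatorname{rank}W$ are $\lesssim k/\lambda$.

By (2) and (11), $\|(I-P_j)B^\top\|^2\lesssim\mu_j$ and
$$\|(I-P_j)B^\top\|_F^2=\operatorname{tr}\big((P_J-P_j)B^\top B\big)\le4K+260\beta r_J\lesssim k.$$
Lemma 4.3 now shows that, with high probability over the $\Omega_j'$, the covariance of the Gaussian vector $e_j=BF_j'^\top\omega$ has norm $\lesssim\mu_j$ and trace $\lesssim k$. It follows that $\mathbb E|We_j|^2\lesssim k\mu_j/\lambda$, so Lemma 4.4 applies. There is no bias, because $F_J'B^\top=0$.

Markov's inequality and Lemma 4.5, with a larger $\beta'\lesssim\eta$, give $\operatorname{exc}_G(Q)\lesssim\eta k$ with probability $0.99$.

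**Step 4: The subspace.** Let $P$ project onto the row space of $V$. Then $\|BP\|_F\ge\|QBP\|_F=\|QB\|_F$, so $\operatorname{exc}_{B^\top B}(P)\le\operatorname{exc}_G(Q)$. By (11) and (9), $\operatorname{exc}_H(P)\lesssim\eta k$. Our choice of $\eta$ gives
$$\|\bar A(I-P)\|_F^2\le(1+\epsilon/4)\,\tau(\bar A).\tag{12}$$
The normalization of $Y$ puts the singular values of $V$ in $[\frac12,4]$.

**Step 5: The embedding.** Return to the original units, in which $\|\bar A\|_F^2\le2nd$, and take $\nu'^2=\epsilon\nu^2/(32nd)$. The coefficients $\bar AV^\dagger$ show that exact regression of $\bar A$ onto $V'$ has error at most
$$\|\bar A(I-P)\|_F^2+4\nu'^2\|\bar A\|_F^2\le(1+\epsilon/2)\,\tau(\bar A).$$
Apply the decomposition (6) to the regression sketched by $\Omega''$. Its two terms are orthogonal. By (T1), the expected squared norm of the second is at most $\epsilon/400$ times that of the first. With probability $0.99$,
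$$\|\bar A-ZV'\|_F^2\le(1+\epsilon/4)(1+\epsilon/2)\,\tau(\bar A)\le(1+\epsilon)\,\tau(\bar A).$$

**Step 6: The cost.**

- Phase 1 uses $\widetilde O(Nk^2)$ bits, and all row samples together use $\widetilde O(k/\eta^2)$ bits.
- Phases 2 and 3 use $O\big(\sum_j(r_J+t_j)r_j\big)\lesssim k^2/\eta^2$ probes.
- Phase 4 uses $O(r_Jk/\epsilon)$ probes and sends $O(k^2/\epsilon)$ numbers to each client.

Each number takes $O(\Lambda)$ bits in expectation. Aborting at 100 times this budget makes the bound worst-case, and the total failure probability stays below $1/3$.

The list of probes depends only on the sampled rows. Three round trips therefore suffice: one for $\Gamma$, one for assigning the samples, and one for the probes and the final broadcast. ∎

### C.2 Proof of Corollary 5.3

Run Phases 1–3. Since $\sigma_{\min}(R)\ge\nu$, we have $\|Y\|\le4/\nu$. The server sends each column of $Y$, to $O(\Lambda)$ bits per entry, to the owner of the corresponding pilot row. This costs $\widetilde O(k^2/\epsilon)$ bits.

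Each client forms its additive share of $V=YR$ and rounds it to a common grid of spacing $e^{-C\Lambda}$. The sum $\widetilde V$ of the shares is within $e^{-C'\Lambda}$ of $V$, with $C'$ as large as we wish. It therefore has bounded condition number and satisfies (12) with $\epsilon/2$ in place of $\epsilon/4$.

For Part 1, the server adds the first $d$ columns of the shares and broadcasts the sum. Deleting the padded columns cannot increase the regression error.

For Part 2, use the $\ell_2$ sampler of Jayaram and Woodruff (2018). It is a linear sketch of polylogarithmic size that returns a coordinate with probability proportional to its square, up to inverse-polynomial error and failure probability. By adding sketches of the shares, the server samples columns of $\widetilde V$ in proportion to their squared norms. These are within a constant factor of the column leverage scores.

Reweighted regression on $O(k\log k+k/\epsilon)$ such samples has error within a factor $1+\epsilon/4$ of exact regression, with probability $0.99$ (Woodruff, 2014). The server collects and broadcasts the sampled columns of $\widetilde V$, at cost $\widetilde O(Nk^2/\epsilon)$, and each client solves its own regression. Sampled padded columns of $\bar A$ are public and need not be read. ∎

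## D Proof of the Lower Bound

We prove Theorem 5.2. The constants are chosen in this order: a small $\delta$, a large $C_0$, and then the constants of the theorem. Put $\rho=C_0\epsilon$ and $\tilde\rho=2\rho/\pi$.

### D.1 Sign Matrices

Let $q=k$. Steps 1, 2 and 4 hold for every $q\ge1$. Steps 3 and 5 treat $q\ge2$ first.

**Step 1: The instance.** Draw independent Haar matrices $O_i\in\mathrm O(q)$ and independent standard Gaussian matrices $S,\Xi_1,\dots,\Xi_N\in\mathbb R^{q\times d}$. Client $i$ receives
$$T_i=\operatorname{sign}(O_iX_i),\qquad X_i=\sqrt\rho\,S+\sqrt{1-\rho}\,\Xi_i.$$
Let $T$ stack the $T_i$, and put
$$U=N^{-1/2}[O_1;\dots;O_N],\qquad M=(1-\tilde\rho)I+\tilde\rho NUU^\top.$$

Condition on the rotations. The columns of $T$ are i.i.d., and their second moment is the entrywise function $\frac2\pi\arcsin$ of $(1-\rho)I+\rho NUU^\top$. This matrix agrees with $M$ on the diagonal blocks. Since $|\arcsin z-z|\le|z|^3$ and each $O_iO_j^\top$ has unit rows, the absolute row sums of the difference are at most $N\rho^3$.

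Each column has squared norm $Nq$. By (T3),
$$\mathbb E\Big\|\frac{TT^\top}d-M\Big\|\le N\rho^3+C\sqrt{\frac{Nq(1+\rho N)\log(2Nq)}d}+\frac{CNq\log(2Nq)}d.$$
The assumptions on $\epsilon$ and $d$ imply that, with probability $0.99$,
$$\|TT^\top/d-M\|\le\delta^2\tilde\rho N/16.\tag{13}$$

**Step 2: A correct output nearly spans $U$.** Suppose that (13) holds and the protocol succeeds. Let $P=ZZ^\dagger$ and $\zeta=\|(I-P)U\|_F^2$. Success gives
$$\operatorname{tr}\big(TT^\top(UU^\top-P)\big)\le\epsilon\tau(T)+1\le2\epsilon Nqd.$$
On the other hand, $\operatorname{tr}\big(M(UU^\top-P)\big)\ge\tilde\rho N\zeta$, because $\operatorname{rank}P\le q$. For large $C_0$, these two bounds and (13) yield $\zeta\le\delta^2q/2$. The remaining steps use only
$$\zeta\le\delta^2q.\tag{14}$$

**Step 3: Local outputs align the rotations.** The matrix $Z$ may be arbitrarily ill-conditioned, so we work with subspaces. Put $h=\lfloor q/2\rfloor$. Client $i$ chooses a rank-$h$ projection $\Pi_i$ on $\mathbb R^q$ whose range contains the first $h$ columns of $Z_i$.

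From $\|PU\|_F^2=q-\zeta$ we get $\operatorname{rank}Z\ge q-\zeta$ and $\|(I-UU^\top)P\|_F^2\le\zeta$. Let $\Phi$ be an orthonormal basis for the span of the first $h$ columns of $Z$. It has at least $h-\zeta$ columns. The matrix $\Psi=U^\top\Phi$ satisfies
$$\|\Psi\|\le1,\qquad\|\Phi-U\Psi\|_F^2\le\zeta,\qquad\|\Psi\|_F^2\ge h-2\zeta.$$
The projection $\Pi_i$ fixes the $i$-th block of $\Phi$. Therefore
$$\frac1N\sum_i\|(I-\Pi_i)O_i\Psi\|_F^2\le\zeta.$$

Put $\Pi_i'=O_i^\top\Pi_iO_i$, and choose a rank-$h$ projection $\Pi\succeq\Psi\Psi^\top$. The average of $\operatorname{tr}(\Pi_i'\Pi)$ is at least $h-3\zeta$, so the average of $\|\Pi_i'-\Pi\|_F^2$ is at most $6\zeta$. With indices taken cyclically,
$$\frac1N\sum_i\|\Pi_i'-\Pi_{i+1}'\|_F^2\le24\zeta.$$
By (14), at least $99\%$ of the indices satisfy
$$\|\Pi_i-O_i\Pi_{i+1}'O_i^\top\|_F\le50\delta\sqrt q.\tag{15}$$

For $q=1$, (14) says that some multiple of $Z$ has the sign $O_i$ in all but $\delta^2N$ coordinates. In place of (15), at least $99\%$ of the indices then satisfy
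$$O_i=\operatorname{sign}(Z_i)\operatorname{sign}(Z_{i+1})\,O_{i+1}.\tag{15'}$$

Let the protocol use at most $b$ bits. In every execution, at least $99\%$ of the links carry at most $100b/N$ bits. By averaging, there is a fixed $i$ for which this link bound and (15), or (15′), hold together with probability at least $0.98(2/3-0.01)>0.64$.

**Step 4: Reduction to one link.** Alice holds $O_iX_i$ and simulates client $i$. Bob holds $X_j$ and $O_j$ for all $j\ne i$ and simulates everyone else. They stop after $100b/N$ bits.

Let $\bar X$ be the average of the $X_j$ with $j\ne i$, and let $X_*$ be $\bar X$ scaled to have unit-variance entries. The entries of $(X_i,X_*)$ are i.i.d. standard Gaussian pairs, with squared correlation
$$\varrho^2=\frac{\rho^2(N-1)}{1+(N-2)\rho}\le\min\{N\rho^2,\rho\}.\tag{16}$$
The rest of Bob's input consists of the differences $X_j-\bar X$, the rotations $O_j$ with $j\ne i$, and the protocol's coins. These are independent of $(O_i,X_i,X_*)$.

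Fix these variables and $O_i$. The simulation is then a protocol on $(X_i,X_*)$, so (T4) applies. In the reference experiment, $X_i$ is independent of $X_*$. Rotation invariance then makes Bob's entire view independent of $O_i$.

Average over the fixed variables. For any such protocol of $b'$ bits, the KL divergence between the true and reference laws of the pair ($O_i$, Bob's view) is at most $\varrho^2b'$.

**Step 5: Counting information.** At the end, Alice sends a projection $\widehat\Pi$ within Frobenius distance $\delta\sqrt q$ of $\Pi_i$. By (T5) this takes $C_\delta q^2$ bits. Bob knows $\widehat\Pi$ and $\Pi_{i+1}'$, and the event
$$\|\widehat\Pi-O_i\Pi_{i+1}'O_i^\top\|_F\le51\delta\sqrt q$$
has probability at least $0.64$.

In the reference experiment, $O_i\Pi_{i+1}'O_i^\top$ is uniform given Bob's view. Since $h\ge q/3$ and $h(q-h)\ge2q^2/9$, (T5) bounds the probability of the event by $e^{-2q^2}$ when $\delta$ is small. By data processing, the KL divergence is at least $1.28q^2-\ln2$.

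For $q=1$, Alice sends $\operatorname{sign}(Z_i)$. By (15′), Bob guesses $O_i$ with probability $0.64$, against $1/2$ in the reference experiment. By Pinsker's inequality the divergence is at least $0.03$.

In both cases,
$$\varrho^2\big(100b/N+C_\delta q^2\big)\ge0.03\,q^2.$$
For small $\epsilon$, (16) gives $\varrho^2C_\delta\le0.01$. Hence
$$b\ge\frac{cNq^2}{\varrho^2}\ge cq^2\max\Big\{\frac1{\rho^2},\frac N\rho\Big\},$$
which is the claimed bound. ∎

### D.2 Zero–One Matrices

Take $q=k-1$, and build $T$ as above with $d'=\lfloor d/2\rfloor$ columns. Let $\mathbf 1$ denote an all-ones matrix, and give client $i$
$$A_i=\frac12\left(\mathbf 1+\begin{bmatrix}T_i&-T_i\\-T_i&T_i\end{bmatrix}\right),$$
adding a zero column if $d$ is odd.

Replace paired rows, and paired columns, by their sums and differences divided by $\sqrt2$. This orthogonal change of basis turns $A$ into $\operatorname{diag}(\mathbf 1,T)$. Its action on rows is local to each client.

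The matrix $\operatorname{diag}(\mathbf 1_{Nq\times Nq},M)$ has $k$ eigenvalues at least $1-\tilde\rho+\tilde\rho N$, and all its other eigenvalues are at most $1-\tilde\rho$. Also $\tau(A)\le Nqd'$. Step 2 therefore applies with this matrix and its top eigenspace, which contains the columns of $[0;U]$. It gives
$$\|(I-ZZ^\dagger)[0;U]\|_F^2\le\delta^2q/2.$$

Each client now keeps only the difference rows of its output and discards the last column. The first operation cannot increase the squared distance of $U$ from the column span, and the second increases it by at most $1$. For $q\ge2/\delta^2$ the resulting $Nq\times q$ matrix satisfies (14), and Steps 3–5 apply unchanged. ∎
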